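\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{An Exponential Separation Between Quantum and Classical Algorithms for Semi-Supervised Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

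\maketitle

\begin{abstract}
Quantum-inspired classical algorithms have removed most of the exponential speedups once proposed for machine learning. Gr\o nlund and Larsen proved that the speedup for sparse linear systems survives. Their hard systems, however, encode welded trees or Forrelation, two problems that were invented to separate quantum from classical computation. This leaves open whether the speedup ever helps in learning from data drawn from a standard statistical model.

We show that it does. The input is a random graph with two hidden communities and a very noisy label for each vertex, and the task is to output one vertex with its true label. In the regular stochastic block model, a quantum linear system solver succeeds with probability $0.99$ in $\poly(\ln n)$ time. We prove that every classical algorithm needs $n/\poly(\ln n)$ queries to beat random guessing by a constant. The separation holds exactly when the community eigenvalue obeys the Ramanujan bound, and already for $3$-regular graphs. In the ordinary stochastic block model, we determine the exponent of the classical query complexity. The resulting speedup is a polynomial of arbitrarily high degree when the average degree is constant, and is superpolynomial when it grows.
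\end{abstract}

\section{Introduction}
The algorithm of Harrow, Hassidim and Lloyd~\cite{HHL} samples from the solution of a sparse, well-conditioned linear system in time polylogarithmic in the dimension. Much of machine learning is linear algebra, so this raised hopes of exponential speedups for learning from classical data. The most prominent proposal was the recommendation algorithm of Kerenidis and Prakash~\cite{KP}. Tang~\cite{Tang} matched it up to a polynomial with a \emph{quantum-inspired classical} (QIC) algorithm, in which $\ell_2$ sampling from the input takes the place of state preparation. Many other proposals have since been matched in the same way.

Gr\o nlund and Larsen~\cite{GL} proved that sparse linear systems are an exception. For every constant $k$, they gave $n\times n$ systems with logarithmic condition number on which QIC algorithms need $\Omega(n^{1-1/k})$ queries. The question behind their work is whether some natural learning task has an exponential quantum speedup, and two parts of that question remain. First, a learning task comes with a model for the data, whereas their matrices encode the welded tree problem~\cite{Childs} or a circuit for Forrelation~\cite{AA}. Second, a learning task has a statistical goal, and a classical algorithm may reach that goal without solving any linear system. What one would like is a lower bound for the goal itself, on typical data from a model that was not designed with quantum computers in mind.

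\paragraph{Our Contribution.}
We prove such a lower bound for community detection with noisy labels. In the regular stochastic block model, one call to a quantum linear system solver produces a correctly labelled vertex in $\poly(\ln n)$ time, while a classical algorithm must read a $1/\poly(\ln n)$ fraction of the whole graph to do noticeably better than a coin flip. To our knowledge, this is the first unconditional exponential separation in query complexity for inference in an established random graph model.

\subsection{Community Detection with Noisy Labels}
We now define the models and the task, state our results and compare them with earlier work. In both models, every vertex $v\in[n]$ has a hidden label $\sigma_v\in\{-1,1\}$.

\begin{definition}[Regular Block Model~\cite{Brito,NM}]
Let $a,b\geq 1$ be integers and let $n$ be divisible by $4$. In $\cR(n,a,b)$, the labels split the vertices into two uniformly random halves. Each half carries a uniformly random simple $a$-regular graph, and the halves are joined by a uniformly random simple $b$-regular bipartite graph. The three graphs are independent.
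\end{definition}

\begin{definition}[Ordinary Block Model~\cite{HLL}]
In $\cG(n,d,\theta)$, the labels are independent and uniform. Given the labels, each pair $\{u,v\}$ is an edge independently with probability $d(1+\theta\sigma_u\sigma_v)/n$.
\end{definition}

As in Mossel and Xu~\cite{MX}, each vertex also has a noisy label $y_v\in\{-1,1\}$, which we call its \emph{hint}. Given the graph and the labels, the hints are independent, and $y_v=\sigma_v$ with probability $(1+\delta)/2$. Here $0<\delta\leq 1/2$. A \emph{query} to $v$ returns $y_v$ and the sorted list of neighbors of $v$. Quantum algorithms may query in superposition. All algorithms know the parameters of the model.

\begin{problem}[Labelling]
\label{prob:label}
Given query access to the graph and the hints, output a vertex $v$ and a sign $s$ such that $s=\sigma_v$.
\end{problem}

The success probability is over the input and the algorithm. Copying a hint succeeds with probability $(1+\delta)/2$, which is close to $1/2$ in the cases of interest. Note that the algorithm chooses the vertex, in the same way that a recommendation algorithm chooses the product. We claim no speedup for labelling a prescribed vertex.

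\paragraph{Quantum Benchmark.}
To \emph{sample from} a vector $x$ is to output the index $i$ with probability $x_i^2/\|x\|^2$. We use the solver of Costa et al.~\cite{Costa} with the block-encoding of sparse matrices from~\cite{GSLW}. Let $M$ be a real symmetric matrix with at most $k$ non-zeros per row, entries at most $\mu$ in absolute value and singular values at least $\eta$. For any fixed $\eps>0$, the solver samples from $M^{-1}\bar y$ to within total variation distance $\eps$ using
\begin{align}
\label{eq:solver}
O(k\mu/\eta)
\end{align}
calls to sparse-access oracles for $M$ and to a circuit that prepares $\bar y/\|\bar y\|$. The number of other gates is larger by a polylogarithmic factor. This is the only quantum ingredient in the paper.

\paragraph{QIC Benchmark.}
A QIC algorithm has access to $SQ(M)$ and $SQ(\bar y)$. It may read entries and norms of, and sample from, any of the following vectors: $\bar y$, a row or column of $M$, and the vectors of row and column norms of $M$. For the systems that we build from the regular model, each of these operations can be carried out with one query to the graph. Our lower bound in that model therefore covers QIC algorithms.

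\paragraph{Our Results.}
Our main theorem is the following.

\begin{theorem}
\label{thm:main}
Fix $a,b\geq1$ with $d=a+b\geq3$ and $|a-b|\leq2\sqrt{d-1}$, and consider Labelling in $\cR(n,a,b)$.
\begin{enumerate}
\item For every fixed $\eps>0$, all large $n$ and all $\delta\geq n^{-1/20}$, a quantum algorithm succeeds with probability at least $1-\eps$ using $O(\delta^{-2})$ queries and $\delta^{-2}\poly(\ln n)$ gates.
\item There is a constant $c=c(a,b)$ such that for $\delta\leq\ln^{-c}n$, every randomized classical algorithm making at most $n/\ln^cn$ queries succeeds with probability at most $1/2+o(1)$.
\end{enumerate}
\end{theorem}

At $\delta=\ln^{-c}n$, this is $\poly(\ln n)$ against $n/\poly(\ln n)$, and $n$ queries reveal the entire input. The smallest example is a $3$-regular graph in which every vertex has two neighbors in its own community. We have not tried to optimize $c$. The condition on $a-b$ is necessary: if $|a-b|>2\sqrt{d-1}$, then $\poly(1/\delta)$ classical queries suffice at this noise level (see Section~\ref{sec:system}).

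The quantum algorithm takes a single sample from the solution of a linear system, so we also get an average-case separation for linear systems.

\begin{corollary}
\label{cor:qic}
Let $a,b,c$ be as in Theorem~\ref{thm:main}, let $A$ be the adjacency matrix of $\cR(n,a,b)$, and let $\delta=\ln^{-c}n$. The $3n\times3n$ system~\eqref{eq:system} with $H=(a-b)I-A$ and $\eta=\delta^3$ has $(2d+3)$-sparse rows and condition number $\poly(\ln n)$. For every QIC algorithm making at most $n/\ln^cn$ queries, the expected total variation distance between its output and a sample from the solution is at least $1/2-o(1)$.
\end{corollary}

In the regular model, $\sigma$ is an exact eigenvector of $A$. Our second theorem shows that large speedups do not depend on this. It applies above the Kesten--Stigum threshold $d\theta^2=1$, the point at which the communities become detectable from the whole graph~\cite{MNS,Massoulie}.

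\begin{theorem}
\label{thm:ordinary}
Fix $\Lambda>1$ and $\eps>0$. There is a constant $c>0$ such that the following holds for all large $n$. Let $0<\theta\leq9/10$, $d=\Lambda/\theta^2$ and $\gamma=2\ln d/\ln\Lambda$, and assume $(\delta^{-1}\ln^2n)^\gamma\leq n^c$. For Labelling in $\cG(n,d,\theta)$:
\begin{enumerate}
\item A quantum algorithm succeeds with probability at least $1-1/(2\Lambda)-\eps$ using $O(\delta^{-1}d\ln^2n)$ queries and $\delta^{-1}\poly(d,\ln n)$ gates.
\item Every classical algorithm that succeeds with probability at least $1/2+\eps$ makes at least $(c/(\delta\ln n))^\gamma$ queries.
\item A classical algorithm succeeds with probability at least $1-1/(2\Lambda)-\eps$ using $O((c\delta)^{-\gamma}d\ln n)$ queries.
\end{enumerate}
\end{theorem}

For constant $d$ and $\theta$, the costs are $\delta^{-1}$ and $\delta^{-\gamma}$ up to logarithmic factors. The exponent $\gamma$ tends to infinity at the threshold, and it exceeds $28$ for $d=3$ and $\theta=0.6$. The parameters may also depend on $n$. Take $\Lambda=100$ and $d=1/\delta=\exp(c'\sqrt{\ln n})$ for a small constant $c'$. Then the quantum algorithm succeeds with probability $0.99$ in time $\exp(O(\sqrt{\ln n}))$, and classical algorithms need $n^{\Omega(1)}$ queries.

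\paragraph{Previous Separations.}
Besides~\cite{GL}, exponential query separations are known for functions of sparse matrices~\cite{MS}, for testing a graph property~\cite{BCG} and for traversing hierarchical graphs~\cite{BLH}. Their instances are built from Forrelation or from welded trees and generalizations of them. Fourier sampling has a linear classical lower bound~\cite{AA,AC}. Chakrabarti et al.~\cite{CHKO} carry that bound over to dense linear systems containing a Hadamard matrix, and they prove a nearly quartic gap in terms of the Frobenius norm. Gaps as large as ours were thus known for constructed instances. What is new in Theorem~\ref{thm:main} is the problem on which the gap occurs.

For learning tasks, Liu, Arunachalam and Temme~\cite{LAT} gave a speedup on data derived from discrete logarithms, assuming that these are hard to compute. Zhao et al.~\cite{Zhao} proved exponential advantages in memory. Closest to our setting is the work of Schmidhuber and Zlokapa~\cite{SZ}, which builds on~\cite{Hastings,SOKB}. They obtain a quartic speedup over the best known classical algorithm for community detection in hypergraphs. Like us, they filter a vector that is weakly correlated with the planted signal. Their speedup concerns running time on an input that is read in full, and their evidence of classical hardness is a lower bound for a restricted class of algorithms. Ours concerns sublinear algorithms and holds against all of them.

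\paragraph{Previous Work on Block Models.}
Brito et al.~\cite{Brito} gave a polynomial time recovery algorithm for the regular model in the range $|a-b|>2\sqrt{d-1}$. Barucca~\cite{Barucca} observed that the exact eigenvector can be exploited inside the bulk of the spectrum as well. Local algorithms with side information were studied in~\cite{KMS,MX}. These read a ball around a given vertex, whereas our lower bounds must allow adaptive exploration and a free choice of vertex. We draw on three further ideas from the literature: the linearization of belief propagation under weak observations, as in Janson and Mossel~\cite{JM}; the polynomial method of Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTV}; and the Bethe Hessian of Saade, Krzakala and Zdeborov\'a~\cite{SKZ}.

\section{Separation}
\label{sec:sep}
In this section we derive Theorem~\ref{thm:main} and Corollary~\ref{cor:qic} from two lemmas whose proofs come later. For the regular model we write
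\[
\lambda=a-b,\qquad D=d-1,\qquad m=n/2,
\]
and constants in $O(\cdot)$ may depend on $a$ and $b$.

\subsection{Reduction to a Linear System}
\label{sec:system}
Let $H$ be a real symmetric $n\times n$ matrix determined by the graph, and let $\eta>0$. In both models we solve $Mx=\bar y$, where
\begin{align}
\label{eq:system}
M=\begin{pmatrix}\eta I&0&H/\sqrt2\\0&\eta I&-H/\sqrt2\\H/\sqrt2&-H/\sqrt2&-\eta I\end{pmatrix},
\qquad
\bar y=\frac1{\sqrt2}\begin{pmatrix}\delta\one+y\\\delta\one-y\\0\end{pmatrix}.
\end{align}
The coordinates of the three blocks are named $(v,1)$, $(v,-1)$ and $(v,0)$. The algorithm samples a coordinate $(v,s)$ from $x$ and outputs it, replacing $s=0$ by a random sign.

Each eigenvalue $h$ of $H$ gives the eigenvalues $\eta$ and $\pm\sqrt{\eta^2+h^2}$ of $M$, so all singular values of $M$ are at least $\eta$. Every vertex contributes $1+\delta^2$ to $\|\bar y\|^2$. Hence $\bar y/\|\bar y\|$ can be prepared from the uniform superposition over vertices with two queries. Define the filter
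\[
F=\eta^2(\eta^2I+H^2)^{-1},\qquad 0\prec F\preceq I.
\]

\begin{lemma}
\label{lem:filter}
Fix the graph and the labels. Over the hints and an exact sample from $x$, the algorithm succeeds with probability at least
\[
\frac12+\frac{\sigma^TF\sigma}{2n}-\sqrt{\frac{\tr F}{\delta^2n}}.
\]
\end{lemma}
\begin{proof}
Substituting in~\eqref{eq:system} shows that
\[
\eta x=\left(\frac{\delta\one+Fy}{\sqrt2},\ \frac{\delta\one-Fy}{\sqrt2},\ \frac{HFy}{\eta}\right),
\qquad \eta^2\|x\|^2=\delta^2n+y^TFy.
\]
Let $u=F^{1/2}\sigma/\sqrt n$ and $u'=F^{1/2}(y-\delta\sigma)/(\delta\sqrt n)$. A sample $(v,s)$ satisfies
\[
\E[s\sigma_v\mid y]=\frac{2\delta\,\sigma^TFy}{\delta^2n+y^TFy}=\left\langle u,\frac{2(u+u')}{1+\|u+u'\|^2}\right\rangle.
\]
The map $z\mapsto2z/(1+\|z\|^2)$ is $2$-Lipschitz and $\|u\|\leq1$. The right hand side is therefore at least $2\|u\|^2/(1+\|u\|^2)-2\|u'\|\geq\|u\|^2-2\|u'\|$. The entries of $y-\delta\sigma$ are independent with mean $0$ and variance at most $1$, so $\E\|u'\|^2\leq\tr F/(\delta^2n)$. Finally, the success probability equals $(1+\E[s\sigma_v])/2$.
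\end{proof}

In the regular model we take $H=\lambda I-A$. Then $H\sigma=0$, so $\sigma^TF\sigma=n$. It remains to see that few other eigenvalues of $A$ lie near $\lambda$. We prove the following in Section~\ref{sec:aux}.

\begin{lemma}
\label{lem:trace}
In $\cR(n,a,b)$ with $d\geq3$ and $H=\lambda I-A$, we have $\E\tr F=O(\eta n)$ for $n^{-1/9}\leq\eta\leq1$.
\end{lemma}

By the two lemmas, an exact sample succeeds with probability $1-O(\sqrt\eta/\delta)$. Let $\eta$ be a small constant times $\eps^2\delta^2$. This is at least $n^{-1/9}$ for large $n$. The matrix $M$ has at most $2d+3$ non-zeros per row and bounded entries, so~\eqref{eq:solver} gives part 1 of Theorem~\ref{thm:main}.

The output is in fact close to a uniformly random labelled example. If $y$ is replaced by $\delta\sigma$, the solution $x^*$ has equal entries on the $n$ pairs $(v,\sigma_v)$ and vanishes elsewhere, and $\|x-x^*\|\leq\|u'\|\cdot\|x^*\|$.

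\paragraph{Simulating $SQ(M)$.}
The graph is simple and regular, so the norm of a row of $M$ depends only on its block. The row $(v,s)$ is determined by one query to $v$. We know $\|\bar y\|$, and we can sample from $\bar y$ by querying a uniformly random vertex. A QIC algorithm thus gives a classical algorithm for Labelling with no more queries. For $\eta=\delta^3$ and $\delta=\ln^{-c}n$, an exact sample succeeds with probability $1-o(1)$. Corollary~\ref{cor:qic} now follows from part 2 of Theorem~\ref{thm:main}.

\paragraph{Motivating the Construction.}
Suppose that the graph is a tree around $v$. The labels at distance $j$ from $v$ sum to $c_j\sigma_v$, where $c_1=\lambda$, $c_2=\lambda^2-d$ and
\[
c_{j+1}=\lambda c_j-Dc_{j-1}\qquad(j\geq2).
\]
The hints at that distance sum to $\delta c_j\sigma_v$ plus noise of order $D^{j/2}$. If $|\lambda|>2\sqrt D$, then $|c_j|=\Omega(z^j)$ for a constant $z>\sqrt D$. The signal overtakes the noise at $j=O(\ln(1/\delta))$, which gives a classical algorithm with $\poly(1/\delta)$ queries. If $|\lambda|\leq2\sqrt D$, then $|c_j|=O(jD^{j/2})$, and one has to combine hints out to distance $\delta^{-\Omega(1)}$. The cost of the quantum solver is polynomial in this distance, while the number of vertices within reach is exponential in it.

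This recurrence is where we started. Gr\o nlund and Larsen~\cite{GL} meet it when solving $(\lambda I-A)x=e_1$ on welded trees, and they tune $\lambda$ close to $\sqrt8$ so that all levels of a tree carry comparable weight. The regular block model has this balance for every $|\lambda|\leq2\sqrt D$, with no tuning.

The calculation above says nothing about algorithms that are non-linear, that search for a lucky vertex, or that use the many cycles they see after $\sqrt n$ queries. We deal with these next.

\subsection{Reduction from a Game on a Tree}
\label{sec:reduction}
We first generate the graph in a way that can be exposed step by step. Give each vertex $d$ numbered \emph{ports}. Each vertex declares $a$ uniformly random ports to be internal and the other $b$ to be crossing. The \emph{type} of a vertex is its label together with this choice. A port has \emph{kind} $(s,s')$ if its vertex has label $s$ and it is to lead to label $s'$. Ports of kind $(s,s')$ are matched uniformly at random with ports of kind $(s',s)$, using three independent matchings. This is the \emph{configuration model}. Conditioned on having no loops or parallel edges, it is $\cR(n,a,b)$.

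We use the following standard fact~\cite{Bollobas,Janson}. For bounded degrees $d_i$ whose sum tends to infinity, a uniform matching of ports gives a simple graph with probability $e^{-\nu/2-\nu^2/4}+o(1)$, where $\nu=\sum d_i(d_i-1)/\sum d_i$. In the bipartite case the probability is $e^{-\nu\nu'/2}+o(1)$, where $\nu$ and $\nu'$ belong to the two sides. In particular, our model is simple with probability $p_{\mathrm{s}}+o(1)$ for a constant $p_{\mathrm{s}}>0$.

A query can be answered using at most $d+1$ \emph{operations} of the following two sorts. We describe their outcomes given everything exposed so far, including the types of all seen vertices. The algorithm does not see the types.
\begin{itemize}
\item \emph{Visit} an unseen vertex by name. Its label is $s$ with probability proportional to the number of unseen vertices with label $s$, and its internal ports are uniformly random.
\item \emph{Follow} an unmatched port of kind $(s,s')$ of a seen vertex. Its partner is uniform among the other unmatched ports of kind $(s',s)$. If the partner belongs to an unseen vertex, that vertex has a uniformly random unused name, the partner has a uniformly random port number, and the other ports are arranged uniformly subject to $a$ ports being internal in total.
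\end{itemize}
A new vertex also receives its hint. If we start from a root of uniformly random type and let every port lead to a new vertex, we get a random assignment of types and hints to the infinite $d$-regular tree. We call this the \emph{broadcast tree}. The number of the port leading from a vertex back to its parent is independent of all labels, and we treat it as public.

\begin{definition}[Tree Game]
The game has a depth $r\geq1$ and a probability $\rho$. The player is shown the hints at depth less than $r$ in a broadcast tree. She then adaptively \emph{opens} at most $n$ distinct vertices, each of which must have depth $r$ or be a child of an opened vertex. Opening a vertex shows its hint and, independently with probability $\rho$, also its type.
\end{definition}

The revealed types are what will let us simulate cycles. We prove the next lemma in Section~\ref{sec:game}.

\begin{lemma}
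\label{lem:game}
Let $|\lambda|\leq2\sqrt D$. There are a constant $c_0$ and a depth $r=O(\ln\ln n)$ such that the following holds for all $\delta,\rho\leq\ln^{-c_0}n$ and every strategy. With probability at least $1-n^{-3}$, the expected label of the root given the final view of the player is $O(1/\ln n)$ in absolute value.
\end{lemma}

We now prove part 2 of Theorem~\ref{thm:main}. Let $N=dD^{r-1}=\poly(\ln n)$ be the number of vertices at depth $r$ of the tree. At most $N$ vertices have smaller depth. Choose a constant $c>c_0$ with $N^2=o(\ln^cn)$. Let $\cA$ be an algorithm making at most $n/\ln^cn$ queries, and hence at most $Q=\lceil(d+1)n/\ln^cn\rceil$ operations. We run $\cA$ in the configuration model, and let it abstain if it sees a loop or parallel edges. Our goal is to show that
\begin{align}
\label{eq:goal}
\Pr[\cA\text{ is right}]\leq\Pr[\cA\text{ is wrong}]+o(1).
\end{align}

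\paragraph{Fixing the Output Vertex.}
Fix a name $v$. In the \emph{real experiment}, we visit $v$, follow all ports of the vertices at distance less than $r$ from $v$ in breadth-first order, and then run $\cA$. Whatever has already been exposed is reused when $\cA$ asks for it. This does not change the joint law of the input and the output of $\cA$. Let $\cT_v$ be the event that each step of the initial search reaches a new vertex. On this event, let $B$ be the set of vertices at distance less than $r$ from $v$. All ports of $B$ are matched.

The \emph{ideal experiment} differs in two ways. The initial search always reaches new vertices, so it produces the top of a broadcast tree. Afterwards, the two operations are carried out as though the number of unseen vertices with label $s$ were $m$ minus the number of seen vertices with label $s$ \emph{outside $B$}.

Compare the probabilities of a complete outcome in $\cT_v$, with the types of all seen vertices included. Each step of the initial search has real probability $1-O(N/n)$ times its ideal probability. Up to a factor common to both experiments, each later step has probability $1/U$ or $U'/U$, where $U,U'=\Omega(n)$ are counts that differ by $O(N)$ between the experiments. There are $O(Q)$ steps and $QN=o(n)$. Therefore every such outcome satisfies
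\begin{align}
\label{eq:ratio}
\Pr_{\mathrm{real}}[\text{outcome}]=(1\pm o(1))\,\Pr_{\mathrm{ideal}}[\text{outcome}],
\end{align}
uniformly in $v$ and in the outcome.

\paragraph{Addresses.}
We implement the ideal experiment by rejection sampling. Every vertex outside $B$ is identified with a pair consisting of its label and an \emph{address} in $[m]$. The vertices at depth $r$ get the addresses $1,\dots,N$. Each later operation consists of \emph{trials}, and the $t$'th trial overall uses an independent uniform address $z_t$.

In a trial for a visit, we draw a uniform label $s$. The trial succeeds, creating a new vertex, if $(s,z_t)$ is unseen. In a trial for following a port $h$ of kind $(s,s')$, we look at $(s',z_t)$. If it is unseen, it becomes a new vertex joined to $h$. Otherwise we choose one of its ports of kind $(s',s)$ uniformly, and the trial succeeds, matching $h$ to that port, if the port is unmatched and different from $h$. Repeating trials until one succeeds gives exactly the ideal probabilities. Each trial fails with probability $o(1)$, so $t_0=4Q$ trials suffice except with probability $e^{-\Omega(Q)}$.

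Consider $N+2t_0$ \emph{slots}: first the $N$ vertices at depth $r$, and then the trials $1,\dots,2t_0$. The last $t_0$ trials are only padding. Call a slot \emph{marked} if some other slot, earlier or later, has the same address. Let $p_i$ be the probability that slot $i$ is marked, given the addresses and marks of all earlier slots. Put $\rho=26t_0/m$. Since $c>c_0$, we have $\rho\leq\ln^{-c_0}n$ for large $n$.

\begin{claim}
\label{cl:marks}
With probability $1-n^{-\omega(1)}$, we have $p_i\leq\rho$ for all $i\leq N+t_0$.
\end{claim}
\begin{proof}
For $i\leq N$, the addresses $i,\dots,m$ are symmetric given the earlier marks, and at most $2t_0$ of them occur in trials. Thus $p_i\leq2t_0/(m-N)\leq\rho$.

For $N<i\leq N+t_0$, the slots from $i$ onwards are exchangeable given the past, and there are at least $t_0$ of them. Hence $p_i\leq\E[J\mid\text{past}]/t_0$, where $J\leq2t_0$ is the number of marked trials. Now $J$ is at most twice the number of trials that repeat an earlier address, and that number is dominated by a binomial with parameters $2t_0$ and $3t_0/m$. By Chernoff's bound, the event $\mathcal B=\{J>24t_0^2/m\}$ has probability at most $e^{-2t_0^2/m}$. We get $p_i\leq24t_0/m+2\Pr[\mathcal B\mid\text{past}]$. By Doob's maximal inequality, the last conditional probability ever exceeds $t_0/m$ with probability at most $(m/t_0)e^{-2t_0^2/m}=n^{-\omega(1)}$.
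\end{proof}

\paragraph{Simulating the Ideal Experiment.}
A player of the tree game can run the ideal experiment with $v$ as the root. She draws all names herself. Some seen vertices outside $B$ are vertices that she has opened in the game. The others are \emph{private}, meaning that she has drawn their types and hints herself. For each slot she produces a \emph{candidate} vertex:
\begin{itemize}
\item For the first $N$ slots, she opens the vertices at depth $r$.
\item In the first trial for following a port of an opened vertex, she opens the child at that port.
\item In any other trial, she draws a private candidate with the law that a new vertex has in that trial. For a visit, its type is uniform.
\end{itemize}
She then generates the mark of the slot, giving up if $p_i>\rho$ or if more than $t_0$ trials are needed. If the candidate is private, she marks the slot with probability $p_i$. If it was opened and its type was shown, she marks the slot with probability $p_i/\rho$. If its type was not shown, she leaves the slot unmarked. Last, she draws the address from its conditional law given this mark and all earlier addresses and marks. The coins that reveal types are fresh, so the addresses and marks have the correct law and are independent of the types, hints and other random choices. Moreover, \emph{she knows the type of the candidate of every marked slot}.

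This is enough to finish each trial. If its address has not occurred before, the trial succeeds and the candidate becomes the new vertex. Otherwise this slot and all earlier slots with the same address are marked. She then knows the types of all seen vertices with that address. She also knows the type of the candidate, which determines the kind of the port $h$ being followed, if there is one. So she can decide whether the candidate becomes a new vertex, $h$ is matched to a seen port, or the trial fails. After a failure she knows the kind of $h$, as she must in order to draw the next candidate privately.

The child at an unmatched port has never been opened, so given all that has been exposed it has the law of a new vertex. Hence she reproduces the ideal experiment exactly unless she gives up, which has probability $n^{-\omega(1)}$. She opens at most $N+t_0\leq n$ vertices.

\paragraph{Summing over Output Vertices.}
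Let $C_v$ and $W_v$ be the events that $\cA$ outputs the vertex $v$ with the right and the wrong label. The output is determined by the view of the player, including her coins. Lemma~\ref{lem:game} therefore gives $\Pr_{\mathrm{ideal}}[C_v]\leq(1+o(1))\Pr_{\mathrm{ideal}}[W_v]+O(n^{-3})$. By~\eqref{eq:ratio},
\[
\Pr[C_v\cap\cT_v]\leq(1+o(1))\Pr[W_v\cap\cT_v]+O(n^{-3}).
\]
Summing over $v$ proves~\eqref{eq:goal}, once we know that $\cT_v$ holds at the output vertex with probability $1-o(1)$. To see this, run $\cA$ first and then search to depth $r$ from its output. If $\cT_v$ fails there, one of these $O(Q)$ operations has closed a cycle of length at most $2r$ in the exposed graph. To do so, it must hit one of $O(D^{2r})=O(N^2)$ ports. The total probability is $O(QN^2/n)=o(1)$.

\paragraph{Handling Simplicity.}
Condition on all types and on a run of $\cA$ in which it does not abstain. This determines whether $\cA$ is right. The remaining edges form three independent uniform matchings, in which all but $o(n)$ vertices still have all their ports. By the fact quoted above, these matchings have no loops or parallel edges with probability $p_{\mathrm{s}}+o(1)$, uniformly over the conditioning. They duplicate an exposed edge with probability $O(Q/n)=o(1)$. It follows from~\eqref{eq:goal} that
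\[
\Pr[\text{simple and right}]\leq\Pr[\text{simple and wrong}]+o(1).
\]
Dividing by $\Pr[\text{simple}]=p_{\mathrm{s}}+o(1)$ completes the proof of Theorem~\ref{thm:main}.

\section{Analysis of the Tree Game}
\label{sec:game}
Here we prove Lemma~\ref{lem:game}. We first show that the player is unlikely to learn much from any one of the $N$ subtrees at depth $r$. We then show that a few exceptional subtrees cannot affect the root.

A \emph{branch} consists of a non-root vertex $u$, called its top, and all descendants of $u$. The \emph{state} of $u$ is the pair $\omega_u=(s,s')$, where $s$ is the label of its parent and $s'=\sigma_u$. Given $\omega_u$, the branch is independent of the rest of the tree. The type of $u$ carries the same information as the states of $u$ and of its $D$ children.

Let $\pi(s,s')=a/(2d)$ if $s=s'$ and $\pi(s,s')=b/(2d)$ otherwise. Call a branch \emph{stationary} if the state of its top has law $\pi$. The top then has a uniformly random type, so the branch of each child is stationary too. For functions of a state, means and the norm $\|\cdot\|$ refer to $L_2(\pi)$. Define $(Tf)(\omega)=\E[f(\omega_{u'})\mid\omega_u=\omega]$, where $u'$ is a child of $u$. The operator $T$ preserves means. The next observation is the only place where the lower bound uses the assumption on $\lambda$.

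\begin{observation}
\label{obs:spectrum}
On functions of mean zero, every eigenvalue of $T$ has absolute value at most $D^{-1/2}$.
\end{observation}
\begin{proof}
If $u$ has state $(s,s')$, the labels of its children sum to $\lambda s'-s$. In the basis $1,s,s',ss'$ we thus have
\[
T1=1,\qquad Ts=s',\qquad Ts'=(\lambda s'-s)/D,\qquad T(ss')=(\lambda-ss')/D.
\]
The eigenvalues on mean-zero functions are $-1/D$ and the two roots of $Dz^2-\lambda z+1$. Since $\lambda^2\leq4D$, both roots have absolute value $D^{-1/2}$.
\end{proof}

A \emph{record} $w$ in a branch is a set of opened vertices together with what they showed. Let $P(w\mid\omega)$ be the probability that these vertices show these values when the top has state $\omega$, and let $P(w)=\sum_\omega\pi(\omega)P(w\mid\omega)$. The \emph{message} of $w$ is the function
\[
f(\omega)=P(w\mid\omega)/P(w)-1.
\]
It has mean zero and satisfies $\|f\|_\infty\leq2d$. The empty record has message $0$. Adaptivity does not affect likelihoods: a deterministic strategy that can end with the record $w$ does so with probability $P(w\mid\omega)$. The player may, however, use what she sees in one branch to guide her play in another. The following claim limits what she gains from this.

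\begin{claim}
\label{cl:product}
Suppose that a player interleaves her moves on independent branches, opening at most $q$ vertices in each. Let $X_i\geq0$ be a function of the final record in branch $i$. Then $\E\prod_iX_i\leq\prod_i\sup\E X_i$, where each supremum is over strategies that play on branch $i$ alone and open at most $q$ vertices.
\end{claim}
\begin{proof}
Let $U_i(w)$ be the largest conditional expectation of $X_i$ that can be reached from the record $w$ within the budget. Stopping is allowed, so $U_i\geq X_i$. A move in branch $i$ does not increase $U_i$ in expectation and leaves the other $U_j$ unchanged. Hence $\prod_iU_i$ is a supermartingale.
\end{proof}

\subsection{Bounding the Message of One Branch}

\begin{lemma}
\label{lem:branch}
Let $\alpha=\ln^{-c_0}n$ for a constant $c_0\geq30$, let $\delta,\rho\leq\alpha$ and let $n$ be large. For every strategy that opens at most $n$ vertices of a stationary branch, the final message satisfies $\E\|f\|^2\leq\alpha^{3/4}$.
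\end{lemma}
\begin{proof}
We use induction on the budget $q\leq n$. The case $q=0$ is trivial. Assume the bound for $q-1$. No constant below depends on $q$.

Let $R=\lceil2\log_Dn\rceil$ and $\Phi_j(f)=D^j\|T^jf\|^2$. The mean-zero functions form a space of dimension three. By Observation~\ref{obs:spectrum} and the Jordan form, there is thus a $K=O(R^4)$ such that for all $j\leq R$ we have $\Phi_j(f)\leq K\|f\|^2$ for every mean-zero $f$, and $\Phi_j(f)\leq K$ for every message $f$.

Let $\psi_k\in[0,1]$ be the fraction of the $D^k$ vertices $k$ levels below the top that get opened. We charge the player for this fraction, and define
\[
V_j=\sup\E\big[\Phi_j(f)-(R+1-j)K\psi_{R-j}\big],\qquad0\leq j\leq R,
\]
where the supremum is over strategies with budget $q$. We have $V_R=0$, because either $f=0$ or the top is opened and $\psi_0=1$. Doing nothing shows $V_j\geq0$. We will prove
\begin{align}
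\label{eq:step}
V_j\leq V_{j+1}+O(KR^2\alpha)\qquad\text{for }j<R.
\end{align}
This completes the induction. Indeed, $\psi_R\leq n/D^R\leq1/n\leq\alpha$, so
\[
\E\|f\|^2\leq V_0+(R+1)K\alpha=O(R^7\alpha)\leq\alpha^{3/4}.
\]

To prove~\eqref{eq:step}, it is enough to consider a deterministic strategy that begins by opening the top $u$. Let $o$ be what $u$ shows, and for a type $\tau$ of $u$ let $g(\tau)=P(o\mid\tau)/P(o)-1$. Let $f_1,\dots,f_D$ be the final messages of the branches of the children, and let $\omega_i(\tau)$ be the state that $\tau$ assigns to child $i$. Define
\[
W(\omega)=\sum_\tau P(\tau\mid\omega)\,(1+g(\tau))\prod_{i=1}^D\big(1+f_i(\omega_i(\tau))\big),
\qquad Z=\sum_\omega\pi(\omega)W(\omega).
\]
Let $\E'$ denote expectation in a \emph{decoupled} experiment, in which $o$ and the $D$ stationary child branches keep their marginal laws but are independent. The true probability of a run is $Z$ times its decoupled probability, and the message of the whole branch satisfies $Z(1+f)=W$. If the decoupled experiment reaches a record with $Z=0$, then also $W=0$; we stop the strategy and set $f=0$.

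Expand the product as $W=1+S+Y$, where
\[
S=\bar g+\sum_{i=1}^DTf_i,\qquad\bar g(\omega)=\sum_\tau P(\tau\mid\omega)g(\tau),
\]
and $Y$ collects the terms containing at least two of $g,f_1,\dots,f_D$. Both $\bar g$ and $S$ have mean zero. If the type of $u$ is not shown then $\|g\|_\infty=\delta$, and otherwise $\|g\|_\infty=O(1)$. Thus $\E'\|g\|_\infty^2=O(\alpha)$. Each child branch receives at most $q-1$ moves. Applying the induction hypothesis and Claim~\ref{cl:product} conditionally on $o$, we get
\begin{align}
\label{eq:SY}
\E'\|S\|^2=O(\alpha^{3/4}),\qquad\E'\|Y\|^2=O(\alpha^{3/2}).
\end{align}

The mean of $Y$ is $Z-1$, so $|Z-1|\leq\|Y\|$. We have $Zf=S+Y-(Z-1)$ and $f=Zf+(1-Z)f$, and $f$ is bounded. So $Zf-S$ and $f-S$ are mean-zero functions of norm $O(\|Y\|)$. Evaluating the bilinear form of $\Phi_j$ at $Zf$ and $f$ gives
\[
Z\Phi_j(f)\leq\Phi_j(S)+O(K)\big(\|S\|\,\|Y\|+\|Y\|^2\big).
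\]
By~\eqref{eq:SY} and Cauchy--Schwarz, the last term has expectation $O(K\alpha^{9/8})$ under $\E'$.

In the decoupled experiment, $\pi(\omega)(1+f_i(\omega))$ is at all times the posterior probability that child $i$ has state $\omega$. Given $o$, the $f_i$ are therefore martingales that start at $0$, and only one of them changes in each move. All cross terms in $\E'\Phi_j(S)$ thus vanish. Since $\Phi_j(Tf_i)=\Phi_{j+1}(f_i)/D$, we conclude that
\begin{align}
\label{eq:gain}
\E\,\Phi_j(f)=\E'[Z\Phi_j(f)]\leq\frac1D\sum_{i=1}^D\E'\Phi_{j+1}(f_i)+O(K\alpha).
\end{align}

It remains to pass the charge to the children. Write $\ell=R+1-j$ and $\psi=\psi_{R-j}$. Then $\psi$ is the average of the fractions $\psi^{(i)}_{R-j-1}$ of the child branches. As $0\leq\psi\leq1$, we have $(\ell-1)\psi-\ell Z\psi=(\ell(1-Z)-1)\psi\leq\ell^2(1-Z)^2$. With~\eqref{eq:SY}, this gives
\begin{align}
\label{eq:charge}
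\E[\ell K\psi]=\E'[\ell KZ\psi]\geq\frac1D\sum_{i=1}^D\E'\big[(\ell-1)K\psi^{(i)}_{R-j-1}\big]-O(KR^2\alpha^{3/2}).
\end{align}
In the decoupled experiment, the play in branch $i$ is a randomized strategy on a single stationary branch, so its value is at most $V_{j+1}$. Subtracting~\eqref{eq:charge} from~\eqref{eq:gain} proves~\eqref{eq:step}.
\end{proof}

\subsection{Bounding the Effect of Few Known States}
The broadcast tree has hard constraints, so enough known states at depth $r$ can determine the root. The next lemma shows that this takes exponentially many of them.

\begin{lemma}
\label{lem:few}
There is a constant $L$ with the following property. Let $r=1+jL$ and $k^23^{-j}<1$. Let $X$ be a non-negative function of the states of at most $k$ given vertices at depth $r$. Then the conditional expectations of $X$ given the two possible labels of the root are within a factor $\exp(k^23^{-j})$ of each other.
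\end{lemma}
\begin{proof}
For a non-negative, non-zero function $h$ of a state, let $\osc h=\ln(\max h/\min h)\in[0,\infty]$ and $\Delta(h)=\min\{1,\osc h\}$. By Observation~\ref{obs:spectrum}, we can choose $L$ such that $\|T^Lf\|_\infty\leq\|f\|_\infty/(20d)$ for all mean-zero $f$. Scale $h$ to have mean $1$. Then $\|h-1\|_\infty\leq2d\,\Delta(h)$, so $\|T^Lh-1\|_\infty\leq\Delta(h)/10$ and
\begin{align}
\label{eq:contract}
\osc(T^Lh)\leq\Delta(h)/3.
\end{align}

By linearity, we may take $X$ to be the indicator that the given vertices have prescribed states, where this event has positive probability. For a non-root vertex $u$ of depth at most $r$, let $h_u(\omega)$ be the probability that the prescriptions in its branch hold, given $\omega_u=\omega$. Put $\Delta_u=\Delta(h_u)$. At depth $r$, we have $\Delta_u=1$ for the given vertices and $\Delta_u=0$ for the others.

Let $u_1,u_2,\dots$ be the vertices $L$ levels below $u$, in order of decreasing $\Delta_{u_i}$. Then $h_u(\omega)=\E[\prod_ih_{u_i}(\omega_{u_i})\mid\omega_u=\omega]$. We claim that
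\[
\Delta_u\leq\frac{\Delta_{u_1}}3+\sum_{i\geq2}\Delta_{u_i}\leq\frac13\Big(\sum_i\sqrt{\Delta_{u_i}}\Big)^2.
\]
The first inequality is trivial if $\Delta_{u_2}=1$. Otherwise, bound each factor with $i\geq2$ by its minimum and its maximum, and apply~\eqref{eq:contract} to the remaining factor. For the second inequality, expand the square and use $2\sqrt{\Delta_{u_1}\Delta_{u_i}}+\Delta_{u_i}\geq3\Delta_{u_i}$.

The sum of $\sqrt{\Delta_u}$ over a level thus shrinks by a factor $\sqrt3$ every $L$ levels. The children of the root satisfy $\sum_u\sqrt{\Delta_u}\leq k3^{-j/2}$, and so $\sum_u\Delta_u\leq k^23^{-j}<1$. In particular $\Delta_u=\osc h_u$ for each of them. The expectation of $X$ given the type of the root is $\prod_uh_u(\omega_u)$, which therefore varies by a factor of at most $\exp(k^23^{-j})$.
\end{proof}

\subsection{Combining the Branches}
\begin{proof}[Proof of Lemma~\ref{lem:game}]
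Let $k=\lceil3\log_2n\rceil$, $j=\lceil\log_3(k^2\ln n)\rceil$ and $r=1+jL$. Then $N=dD^{r-1}=\poly(\ln n)$. Put $\beta=1/(N\ln n)$. Choose the constant $c_0\geq30$ so large that $\alpha=\ln^{-c_0}n$ satisfies $\alpha\leq\beta$ and $4d^2\alpha^{3/4}/\beta^2\leq1/(2N)$.

Let $f_1,\dots,f_N$ be the final messages of the branches at depth $r$. Call branch $i$ \emph{loud} if $\|f_i\|_\infty>\beta$. Since $\|f\|_\infty^2\leq2d\|f\|^2$, Lemma~\ref{lem:branch} shows that any strategy makes a stationary branch loud with probability at most $2d\alpha^{3/4}/\beta^2$. Every state has probability at least $1/(2d)$ under $\pi$. So for a branch whose top has a fixed state, the probability is at most $1/(2N)$.

Given the types and hints at depth less than $r$, the $N$ branches are independent and their tops have fixed states. By Claim~\ref{cl:product}, at least $k$ branches are loud with probability at most $\binom Nk(2N)^{-k}\leq2^{-k}\leq n^{-3}$.

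Now fix a view with fewer than $k$ loud branches. The posterior law of the types at depth less than $r$ is proportional to their prior law times
\[
\prod_{u\text{ of depth}<r}(1+\delta y_u\sigma_u)\cdot\prod_{i=1}^N(1+f_i(\omega_i)).
\]
The hints and the branches that are not loud together contribute a factor $\exp(\pm O(N\beta))=\exp(\pm O(1/\ln n))$, whatever the types are. The loud branches contribute a non-negative function of fewer than $k$ states. Lemma~\ref{lem:few} applies to this function with $k^23^{-j}\leq1/\ln n$. The posterior odds of the two root labels are therefore $\exp(\pm O(1/\ln n))$.
\end{proof}

\section{Separation in the Ordinary Block Model}
\label{sec:ordinary}
We now prove Theorem~\ref{thm:ordinary}. Constants in $O(\cdot)$ may depend on $\Lambda$, and on $\eps$ in the final query bounds, but not on $d$, $\theta$ or $\delta$. Constants in exponents of $n$ are absolute. Note that $d\geq100/81$ and $\gamma\geq2$. For large $n$, the assumption of the theorem gives $\delta^{-2}\leq n^c$ and $d=\Lambda^{\gamma/2}\leq n^c$.

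In the \emph{forest model}, a query to an unseen name creates a new root with a uniform label. Every queried vertex receives a Poisson number of children with mean $d$, and these have uniformly random unused names. Each child independently keeps the label of its parent with probability $(1+\theta)/2$. We need two standard facts (compare~\cite{MNS,Massoulie}). Because $d$ may grow with $n$, we prove them in Section~\ref{sec:aux}.

\begin{claim}
\label{cl:growth}
There is an absolute constant $C$ such that the following event $\cE$ has probability $1-O(1/n)$: for all $j\geq0$, every ball of radius $j$ contains at most $Cd^j\ln n$ vertices.
\end{claim}

\begin{claim}
\label{cl:couple}
The runs of an algorithm with $Q$ queries in $\cG(n,d,\theta)$ and in the forest model can be coupled so that the answers and the labels of all seen vertices agree, except with probability $O((Qd\ln n)^2/n)$.
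\end{claim}

\paragraph{The Quantum Algorithm.}
Let $t=1/(d\theta)$, so that $t\leq9/10$ and $t^2d=1/\Lambda$. We use~\eqref{eq:system} with the Bethe Hessian
\[
H=I-tA+t^2(\Gamma-I),
\]
where $\Gamma$ is the diagonal matrix of degrees, and with $\eta$ equal to a small constant times $\eps\delta$. On $\cE$, the rows of $H$ have $O(d\ln n)$ non-zeros, each of size $O(\ln n)$. We run the solver with these bounds, and~\eqref{eq:solver} gives the claimed cost. It remains to estimate the two terms in Lemma~\ref{lem:filter}.

Let $R$ be the least integer with $\Lambda^R\geq\delta^{-2}\ln^4n$. Then $d^{R+1}=n^{O(c)}$. Define the vectors $\xi_j$ and $g_v$ by
\[
\xi_j(v)=t^j\sum_{u:\,\dist(u,v)=j}\sigma_u,
\qquad
g_v=\sum_{u:\,\dist(u,v)\leq R}t^{\dist(u,v)}e_u.
\]
Let $S_j$ be the number of vertices at distance $j$ from $v$. Suppose that $\cE$ holds and that querying all vertices within distance $R$ of $v$ exposes a tree. Counting paths in that tree gives
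\begin{align}
\label{eq:Hxi}
(H\xi_R)(v)=\xi_R(v)-\xi_{R+1}(v)+t^2(\deg v-1)\big(\xi_R(v)-\xi_{R-1}(v)\big).
\end{align}
Likewise, $Hg_v$ equals $1-t^2$ at $v$, equals $t^{R+2}(\deg u-1)$ at each $u$ at distance $R$, equals $-t^{R+1}$ at distance $R+1$, and vanishes elsewhere. Since $t^2\deg u=O(\ln n)$, we have
\begin{align}
\label{eq:Hg}
\|Hg_v-(1-t^2)e_v\|^2=O(\ln^2n)\,t^{2R}S_R+t^{2R+2}S_{R+1}.
\end{align}
Also, $\|F^{1/2}H\|\leq\eta$ and $\|F^{1/2}\|\leq1$, so
\begin{align}
\label{eq:Fvv}
(1-t^2)\sqrt{F_{vv}}\leq\eta\|g_v\|+\|Hg_v-(1-t^2)e_v\|.
\end{align}

In the forest model with root $v$, we have $\E[t^{2j}S_j]=\Lambda^{-j}$. The labels of the children of $u$ have a sum with mean $d\theta\sigma_u$ and variance $d$. Hence $\xi_j(v)$ is a martingale, that of Kesten and Stigum~\cite{KS}, with $\xi_0(v)=\sigma_v$ and $\E(\xi_{j+1}(v)-\xi_j(v))^2=\Lambda^{-j-1}$. Writing $\beta=1-1/\Lambda$, we get in the forest model that
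\[
\E[\sigma_v\xi_R(v)]=1,\qquad\E\,\xi_R(v)^2\leq1/\beta,\qquad\E\|g_v\|^2\leq1/\beta.
\]

We transfer these estimates to the graph. Write $\E_*$ for expectation restricted to $\cE$, that is, $\E_*X=\E[X1_\cE]$. By the two claims, the probability that $\cE$ fails or that the coupling of the search around $v$ fails is $n^{-1+O(c)}$. On $\cE$, the quantities $\xi_R(v)$, $(H\xi_R)(v)$ and $F_{vv}$ are always at most $n^{O(c)}$ in absolute value. For small $c$, the failure event thus contributes $o(\eta^2)$ to each expectation below. By Cauchy--Schwarz, it contributes $o(1)$ to the forest expectation of $\sigma_v\xi_R(v)$. Using~\eqref{eq:Hxi}--\eqref{eq:Fvv} and $\Lambda^{-R}\ln^2n=o(\eta^2)$, we obtain
\begin{gather*}
\E_*[\sigma_v\xi_R(v)]\geq1-o(1),\qquad\E_*\xi_R(v)^2\leq1/\beta+o(1),\\
\E_*(H\xi_R)(v)^2=o(\eta^2),\qquad\E_*F_{vv}=O(\eta^2).
\end{gather*}
Every vector $\xi$ satisfies $\sigma^TF\sigma\geq2\sigma^T\xi-\xi^TF^{-1}\xi$, and $F^{-1}=I+H^2/\eta^2$. Taking $\xi=\beta\xi_R$ gives $\E_*[\sigma^TF\sigma]/n\geq\beta-o(1)$. By Lemma~\ref{lem:filter}, an exact sample succeeds with probability at least $(1+\beta)/2-O(\eta/\delta)-o(1)$. This proves part 1.

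\paragraph{The Classical Lower Bound.}
Suppose that an algorithm makes fewer than $Q_0=(c/(\delta\ln n))^\gamma\leq n^c$ queries. Without queries it succeeds with probability $1/2$, so assume $Q_0\geq1$. We may take it to be deterministic, to never repeat a query, and to query its output vertex. It then makes $Q\leq2Q_0$ queries. By Claim~\ref{cl:couple}, we may work in the forest model at a loss of $o(1)$. The shape of the forest is independent of the labels, so only the hints affect the posterior.

Let $v_1,v_2,\dots$ be the queried vertices. For $\ell\geq i-1$, let $\mu_i(\ell)$ be the expectation of $\sigma_{v_i}$ given the first $\ell$ answers. If $v_i$ is a root, then $\mu_i(i-1)=0$. Otherwise its parent is some $v_p$ with $p<i$. No hint in the subtree of $v_i$ has been read at time $i-1$, so
\begin{align}
\label{eq:birth}
\mu_i(i-1)=\theta\mu_p(i-1).
\end{align}
From then on, $\mu_i$ is a martingale. By Bayes' rule, reading $y_u$ changes it by
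\[
\frac{\delta y_u\Cov(\sigma_{v_i},\sigma_u)}{1+\delta y_u\E\sigma_u},
\]
where the moments refer to the current posterior. This posterior is an Ising model with external fields on a forest, so it is a Markov chain along every path. For adjacent $u$ and $u'$, we have $\E[\sigma_{u'}\mid\sigma_u]=\tanh(h+J\sigma_u)$ for some $h$, where $\tanh J=\theta$. As an affine function of $\sigma_u$, this has slope $(\tanh(h+J)-\tanh(h-J))/2\in[0,\theta]$. The change in $\mu_i$ is therefore at most $2\delta\theta^{\dist(v_i,u)}$, and this bound is known before $y_u$ is read.

If the coupling succeeds and $\cE$ holds, the explored forest is a subgraph of the graph. Splitting the following sum at $j=\log_dQ$, we then have for every $i$ that
\[
\sum_\ell\theta^{2\dist(v_i,v_\ell)}\leq C\ln n\sum_{j\geq0}\theta^{2j}\min\{Q,d^j\}=O\big(\Lambda^{\log_dQ}\ln n\big)=O\big(Q^{2/\gamma}\ln n\big).
\]
Stop each martingale before its sum would exceed this bound, and apply the maximal form of Azuma's inequality with a union bound over $i$. With probability $1-o(1)$, all $i$ and $\ell$ satisfy
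\[
|\mu_i(\ell)-\mu_i(i-1)|\leq\Delta,\qquad\text{where }\Delta=O\big(\delta Q^{1/\gamma}\ln n\big)=O(c).
\]
By~\eqref{eq:birth} and induction on $i$, this implies $|\mu_i(\ell)|\leq\Delta/(1-\theta)\leq10\Delta$ for all $i$ and $\ell$. The success probability is at most $1/2+5\Delta+o(1)$, which is less than $1/2+\eps$ for small $c$. This proves part 2.

\paragraph{The Classical Upper Bound.}
Let $j$ be the least integer with $\Lambda^j\geq1/(\eps\delta^2)$, and query the ball of radius $j$ around a fixed vertex $v$. On $\cE$, this takes at most $Cd^j\ln n\leq Cd(\sqrt\eps\,\delta)^{-\gamma}\ln n$ queries, and we stop if it takes more. Let $X=\delta^{-1}t^j\sum_{\dist(u,v)=j}y_u$. In the forest model,
\[
\E[\sigma_vX]=1,\qquad\E X^2\leq1/\beta+\delta^{-2}\Lambda^{-j}\leq1/\beta+\eps.
\]
Let $\mu=\E[\sigma_v\mid X]$. Since $\E[\mu X]=1$, Cauchy--Schwarz gives $\E|\mu|\geq\E\mu^2\geq1/\E X^2\geq\beta-\eps$. By Claim~\ref{cl:couple}, guessing the sign of $\mu$ succeeds in the graph with probability at least $(1+\beta-\eps)/2-o(1)$. This proves part 3 and completes the proof of Theorem~\ref{thm:ordinary}.

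\section{Auxiliary Results}
\label{sec:aux}
We finish with the deferred proofs. Lemma~\ref{lem:trace} concerns spectral windows much narrower than $1/\ln n$, so it does not follow from the graph being locally a tree. We use the polynomial method of~\cite{CGTV} instead.

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Since $\tr F\geq0$ and the configuration model is simple with constant probability, we may work in that model. Let $A_{uv}$ be the number of ports of $u$ that are matched to ports of $v$. Let $\mu_d$ be the spectral measure of the infinite $d$-regular tree. This is the Kesten--McKay law~\cite{McKay}, which has a bounded density for $d\geq3$. We will show that every polynomial $h$ of degree at most $q$ with $|h|\leq1$ on $[-d,d]$ satisfies
\begin{align}
\label{eq:poly}
\Big|\frac1n\E\tr h(A)-\int h\,d\mu_d\Big|=O(q^4/n).
\end{align}
This suffices. The function $\varphi(x)=\eta^2/(\eta^2+(\lambda-x)^2)$ takes values in $[0,1]$, is $(1/\eta)$-Lipschitz, and has $\int\varphi\,d\mu_d=O(\eta)$. By Jackson's theorem, it is within $\eta$ on $[-d,d]$ of a polynomial of degree $O(\eta^{-2})$. Thus $\E\tr F/n=O(\eta+\eta^{-8}/n)=O(\eta)$.

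To prove~\eqref{eq:poly}, let $m_0=100q^2$ and assume $m\geq m_0$, as the bound is trivial otherwise. For $k\leq q$, the quantity $\E\tr A^k/n$ is the sum, over all sequences of $k$ port numbers, of the probability that the walk from vertex $1$ along these ports returns to $1$. Expose the walk using the operations of Section~\ref{sec:reduction}. After $j$ internal edges of a community have been exposed, the next one chooses among $am-2j-1$ ports. After $j$ crossing edges, the next one chooses among $bm-j$ ports. A particular seen port accounts for one choice. The unseen vertices account for $a(m-i)$ or $b(m-i)$ choices, where $i$ vertices with the required label have been seen.

Ignoring names, the set of possible outcomes does not depend on $m$. With $z=1/m$, the probability of each step is a polynomial in $z$ of degree at most one, divided by a linear factor of
\[
G(z)=\prod_{j=0}^{q-1}\Big(1-\frac{(2j+1)z}a\Big)^2\Big(1-\frac{jz}b\Big).
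\]
Different steps use different factors, where the square provides one copy for each community. Hence $\E\tr h(A)/n=P(z)/G(z)$ for all even $m\geq m_0$, for a single polynomial $P$ of degree at most $3q$. At $z=0$ every newly exposed edge leads to an unseen vertex, so $P(0)=\int h\,d\mu_d$.

On $[0,1/m_0]$ we have $1-3q^2z\leq G(z)\leq1$. It follows that $|P(1/m)|\leq1$ for all even $m\geq m_0$, and every point of the interval is within $1/m_0^2$ of such a point $1/m$. Let $\|\cdot\|_\infty$ denote the maximum on this interval. Markov's inequality for polynomials gives $\|P'\|_\infty\leq18q^2m_0\|P\|_\infty$. Therefore
\[
\|P\|_\infty\leq1+\|P'\|_\infty/m_0^2\leq1+0.18\,\|P\|_\infty.
\]
We conclude that $\|P\|_\infty\leq2$ and $\|P'\|_\infty=O(q^4)$. Thus $|P(z)/G(z)-P(0)|=O(q^4z)$, which is~\eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:growth}]
Condition on labels with $|\sum_v\sigma_v|\leq n^{2/3}$, which holds with probability $1-n^{-\omega(1)}$. Every vertex then has expected degree at most $d'=d(1+n^{-1/3})$. Given a breadth-first search from $v$ to depth $j$, the size $S_{j+1}$ of the next level is a sum of independent indicators with mean at most $d'S_j$. By Bernstein's inequality, $\sqrt{S_{j+1}}\leq\sqrt{d'S_j}+\sqrt{3\ln n}$ except with probability $n^{-3}$. Take a union bound over all $v$ and all $j\leq\log_dn$. Since $d\geq100/81$, iterating gives $S_j=O((d')^j\ln n)=O(d^j\ln n)$, and summing over levels gives the claim. For $j>\log_dn$ the bound is trivial.
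\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:couple}]
We may assume $Qd\ln n\leq\sqrt n$. Except with probability $O(1/n)$, the run in the forest model sees at most $U=O(Qd\ln n)$ vertices. In the graph, condition on the answers so far and on the labels of the seen vertices. All that is known about an unseen vertex is that it has no edge to a queried vertex. The unseen vertices thus have independent labels, each with bias $O(Qd/n)$. No pair of unqueried vertices has been exposed.

Consider the next query. If it is to an unseen name, its label can be coupled with a uniform one at cost $O(Qd/n)$. The query finds a new edge to a seen vertex with probability $O(Ud/n)$. Each unseen vertex independently becomes a neighbor with the same or the opposite label, with probabilities $(1+O(Qd/n))\,d(1\pm\theta)/(2n)$. By Poisson approximation, the two counts are within total variation distance $O(Ud/n)$ of independent Poisson variables with means $d(1\pm\theta)/2$. That is their law in the forest model, and the new names are uniform by symmetry. Summing over the $Q$ queries gives a failure probability of $O(QUd/n)=O(U^2/n)$.
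\end{proof}

\end{document}
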